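# Linear Convergence and a Sharp Conjugate Gradient Budget for the Group Lasso MM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent majorize-minimize (MM) algorithm fits the group lasso through one auxiliary variable per group. It is known to converge, at an unspecified rate, if the solution is unique and the linear system in each iteration is solved exactly. Its implementation, however, takes only a fixed number $c$ of warm-started conjugate gradient (CG) steps. This article removes both hypotheses. For every design, the iterates converge linearly to a solution once $c\ge\frac12\sqrt\kappa\ln(60\chi)$, where $\kappa$ bounds the condition numbers of the linear systems and $\chi$ measures the initial error. We also obtain an $O(1/t)$ bound of optimal order, finite elimination of the groups with a strict dual constraint, and a local rate that does not involve the largest eigenvalue of the design. Conversely, for every $c$ we construct a problem with a unique solution, bounded $\chi$ and $\kappa=O(c^2)$ on which the algorithm cycles. The order $\sqrt\kappa$ is therefore sharp.

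**Keywords:** conjugate gradient, group selection, linear convergence, majorization-minimization (MM)

## 1 Introduction

Predictors in a regression often come in groups, such as the levels of a factor or the genes in a pathway, and one wants to retain or discard each group as a whole. The group lasso (Yuan and Lin, 2006) does this by penalizing the Euclidean norm of each block of coefficients.

To state the problem, let $y\in\mathbb R^n$ and $Z=[Z_1,\dots,Z_J]$, where the blocks $Z_j\in\mathbb R^{n\times p_j}$ are sphered, so that $Z_j^\top Z_j=I$ (Simon and Tibshirani, 2012). Let $\lambda>0$ and $\alpha_j:=n\lambda\sqrt{p_j}$. The usual objective, multiplied by $2n$, is

$$F(\theta):=\|y-Z\theta\|^2+2\sum_{j=1}^J\alpha_j\|\theta_j\|. \tag{1}$$

The paper *A Fast MM Algorithm for Group Lasso*, cited below as FMM, minimizes (1) with an adaptively weighted surrogate derived from an inequality of Zhou et al. (2019). Its main result, Theorem 3.2, states that the iterates converge when the minimizer is unique and all linear systems are solved exactly. To our knowledge this is the only guarantee for the algorithm. It gives no rate, and it does not cover the implementation, which uses four CG steps per iteration. FMM also leaves the local rate as a question for future work (Section I.5).

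Rates are available for related methods. Error bounds give linear convergence of proximal gradient methods for (1) without uniqueness (Tseng, 2010; Zhou and So, 2017). Greedy coordinate methods have rates governed by constants measured in the $\ell_1$ norm (Karimi et al., 2016; Song et al., 2017; Karimireddy et al., 2019; Ramesh et al., 2023). These methods have no inner linear system.

The closest work on inner errors is Fornasier et al. (2016), who combine iteratively reweighted least squares with CG. They require tolerances that tend to zero and do not give a rate for the penalized problem. The idea of tracking inner and outer errors together under warm starts appears in work on inexact Uzawa methods (Bramble et al., 1997) and bilevel optimization (Ji et al., 2021). Those analyses concern linear saddle-point systems or outer gradient steps with a tunable step size. The MM update has no step size, and it is discontinuous.

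In this paper, we prove that the MM algorithm converges linearly for all data, with exact solves or with an explicit fixed CG budget. We also prove that the order of this budget cannot be reduced. In particular, Theorem 3.2 of FMM becomes false if exact solves are replaced by any universal number of CG steps.

Section 2 recalls the algorithm. Section 3 states the convergence theorem, Section 4 gives the matching examples, and Section 5 concludes. The longer proofs are in supplementary Sections A–D.

## 2 Auxiliary MM Algorithm

Write $\|z\|_B^2=z^\top Bz$, $\|\theta\|_{2,1}=\sum_j\|\theta_j\|$ and $P_j=Z_jZ_j^\top$. For $\gamma\in\mathbb R_+^J$, define

$$K(\gamma):=I+\sum_j\gamma_jP_j,\qquad G(\gamma):=K(\gamma)^{-1},\qquad g(\gamma):=y^\top G(\gamma)y+\sum_j\alpha_j^2\gamma_j .$$

Set $r(\gamma):=G(\gamma)y$ and $\theta_j(\gamma):=\gamma_jZ_j^\top r(\gamma)$, so that $r(\gamma)=y-Z\theta(\gamma)$. The standard quadratic variational form of the penalty (see, e.g., Poon and Peyré, 2021) can be written as

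$$g(\gamma)=\min_\theta\Big\{F(\theta)+\sum_{j:\gamma_j>0}\frac{(\|\theta_j\|-\alpha_j\gamma_j)^2}{\gamma_j}\Big\}, \tag{2}$$

where $\theta_j=0$ is imposed whenever $\gamma_j=0$. Indeed, expanding the squares leaves a ridge regression whose solution is $\theta(\gamma)$.

Let $F^*$ be the minimum of $F$ and $\Theta$ its set of minimizers. By (2), $\min g=F^*$, and the minimizers of $g$ are the vectors $(\|\widehat\theta_j\|/\alpha_j)_j$ with $\widehat\theta\in\Theta$. We write $\Delta(\gamma):=g(\gamma)-F^*$.

From a starting pair $(\gamma^{(0)},r^{(-1)})\in\mathbb R_+^J\times\mathbb R^n$, iteration $t=0,1,\dots$ takes $\gamma=\gamma^{(t)}$ through three steps.

1. Obtain $r^{(t)}$ by taking $c$ CG steps on $K(\gamma)r=y$, starting from $r^{(t-1)}$. Put $\tau_j=\|Z_j^\top r^{(t)}\|$.
2. Choose any probability vector $w$ that maximizes $\sum_jd_j(w_j)$, where
$$d_j(w_j):=\begin{cases}(\gamma_j+w_j)(\tau_j-\alpha_j)^2,& w_j(\alpha_j-\tau_j)\le\gamma_j\tau_j,\\ \gamma_j(\alpha_j^2-\tau_j^2)-\gamma_j^2\tau_j^2/w_j,&\text{otherwise.}\end{cases}$$
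3. Set $\gamma_j^{(t+1)}=[(\gamma_j+w_j)\tau_j/\alpha_j-w_j]_+$ and $\theta_j^{(t+1)}=\gamma_j^{(t+1)}Z_j^\top r^{(t)}$.

Step 2 is the weight problem of Section G of FMM, with its objective subtracted from a constant. Algorithm C.1 of FMM uses the *cold start* $(\gamma^{(0)},r^{(-1)})=(0,y)$. Theorem 3.2 of FMM concerns *exact solves*, meaning $r^{(t)}=r(\gamma^{(t)})$. We assume exact arithmetic throughout.

Even with exact solves the update is discontinuous. For $Z=I_2$, $y=(2,2)^\top$ and $\alpha_1=\alpha_2=1$, the images of $(\epsilon,0)$ and $(0,\epsilon)$ tend to $(0,1)$ and $(1,0)$ as $\epsilon\downarrow0$. The proof in FMM invokes continuity of the update (Lemma F.3), so we do not build on it.

## 3 Convergence with Inexact Solves

We first evaluate the progress offered by the optimal weights. We then record a growth property that takes the place of uniqueness, and finally state the main theorem.

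### 3.1 Optimal Weights as a Greedy Step

Apply Steps 2 and 3 to an arbitrary pair $(\gamma,r)$, and call the result $\gamma^+$. Define

$$v_j:=\tau_j-\alpha_j,\quad x_j:=\gamma_j\tau_j,\quad \delta_j:=\gamma_j^+-\gamma_j,\quad A:=\sum_j\gamma_jv_j^2,\quad D:=\sum_jd_j(w_j).$$

The following lemma, proved in supplementary Section A, does not require $r=r(\gamma)$.

**Lemma 3.1** (Optimal Weights). *The following statements hold.*

*(a) We have*
$$D=A+\max_{z\ge-x}\big\{2v^\top z-\|z\|_1^2\big\}, \tag{3}$$
*and the maximum is attained at the vector $u$ with entries $u_j=\alpha_j\gamma_j^+-x_j$.*

*(b) $\big(\sum_j\alpha_j|\delta_j|\big)^2\le(1+\|\gamma\|_1)D$.*

*(c) If $\gamma_j^+>0$, then $\alpha_j-\tau_j\le\sqrt D$.*

*(d) The number $N:=\sum_j\delta_j(\tau_j^2-\alpha_j^2)-D$ satisfies*
$$\Big\|\sum_j\delta_jP_jr\Big\|^2_{G(\gamma^+)}\le N\le D\max_j\frac{\tau_j}{\alpha_j}.$$

The term $A$ in (3) is the gain from a purely multiplicative update. The second term is a proximal step in the squared $\ell_1$ norm, the type of greedy step introduced by Song et al. (2017).

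### 3.2 Growth without Uniqueness

All $\widehat\theta\in\Theta$ share one residual $\widehat r=y-Z\widehat\theta$, because the loss is strictly convex in $Z\theta$. The optimality conditions give $\widehat\tau_j:=\|Z_j^\top\widehat r\|\le\alpha_j$ and $\widehat\theta_j^\top Z_j^\top\widehat r=\alpha_j\|\widehat\theta_j\|$. Hence

$$F(\theta)-F^*=\|Z(\theta-\widehat\theta)\|^2+2\sum_j\big(\alpha_j\|\theta_j\|-\theta_j^\top Z_j^\top\widehat r\big), \tag{4}$$

and every term on the right is nonnegative. Let $\mathcal E:=\{j:\widehat\tau_j=\alpha_j\}$.

The next property is known from the error-bound theory of Tseng (2010) and Zhou and So (2017). A short proof is included in supplementary Section B.

**Lemma 3.2** (Quadratic Growth). *For every $E\ge0$ there is an $H\ge1$ such that*
$$\min_{\widehat\theta\in\Theta}\|\theta-\widehat\theta\|_{2,1}^2\le H\,(F(\theta)-F^*)\qquad\text{whenever }F(\theta)-F^*\le E .$$

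If $Z$ has full column rank, (4) shows that $H=J/\lambda_{\min}(Z^\top Z)$ is admissible.

### 3.3 Convergence and Rates

We measure the inner error by
$$e(\gamma,r):=\|r-r(\gamma)\|_{K(\gamma)}=\|y-K(\gamma)r\|_{G(\gamma)}.$$
With $\alpha_{\min}=\min_j\alpha_j$, the starting pair determines the constants

$$E:=\Delta(\gamma^{(0)})+e(\gamma^{(0)},r^{(-1)})^2,\qquad \chi:=1+\frac{E}{\alpha_{\min}^2},\qquad \kappa:=\max_{\Delta(\gamma)\le E}\|K(\gamma)\| .$$

Since $K(\gamma)\succeq I$, the number $\kappa$ bounds the condition number of $K(\gamma)$ on this sublevel set. On the same set,

$$\|K(\gamma)\|\le1+\|\gamma\|_1\le1+(F^*+E)/\alpha_{\min}^2 . \tag{5}$$

**Assumption 3.1** (Inner Budget). *Either the solves are exact, or $c\ge\frac12\sqrt\kappa\,\ln(60\chi)$.*

Let $H$ be given by Lemma 3.2 for this $E$, and let $R:=\min_{\widehat\theta\in\Theta}\|\widehat\theta\|_{2,1}$. We can now state the main theorem, which is proved in supplementary Section C.

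**Theorem 3.1** (Linear MM Convergence). *Let the data, the starting pair and the choice among optimal weights be arbitrary, and let Assumption 3.1 hold. For $t\ge1$, put*
$$q:=1-\frac1{8H},\qquad \varepsilon_t:=\min\Big\{Eq^t,\ \frac{8(R^2+F^*+E)}{t}\Big\}.$$

*(a) $\Delta(\gamma^{(t)})\le\varepsilon_t$.*

*(b) There are a minimizer $\widehat\gamma$ of $g$ and a point $\widehat\theta\in\Theta$ such that*
$$\|\gamma^{(t)}-\widehat\gamma\|+\|\theta^{(t)}-\widehat\theta\|=O(q^{t/2}).$$

*(c) $\gamma_j^{(t+1)}=0$ whenever $8\varepsilon_t<(\alpha_j-\widehat\tau_j)^2$. Thus every group outside $\mathcal E$ is permanently removed after finitely many iterations.*

*(d) Suppose that $\mathcal E\ne\emptyset$ and $\mu:=\lambda_{\min}(Z_{\mathcal E}^\top Z_{\mathcal E})\min_{j\in\mathcal E}\widehat\gamma_j>0$. Then*
$$\limsup_{t\to\infty}\Delta(\gamma^{(t)})^{1/t}\le1-\frac{\mu}{4(1+\mu)}.$$
*With exact solves, the right side can be replaced by $(1+\mu)^{-2}$.*

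Parts (a)–(c) require no uniqueness, rank condition or strict complementarity. With exact solves, part (b) contains Theorem 3.2 of FMM.

For the cold start we have $F^*+E=\|y\|^2$. Inequality (5) then gives a budget that can be computed in advance and does not depend on the entries of $Z$ or on the target accuracy.

**Corollary 3.1** (Cold Start). *Let $\kappa_0:=1+\|y\|^2/\alpha_{\min}^2$. If $c\ge\frac12\sqrt{\kappa_0}\ln(60\kappa_0)$, then the conclusions of Theorem 3.1 hold for the cold start. In particular,*
$$\Delta(\gamma^{(t)})\le 8(R^2+\|y\|^2)/t .$$

Part (d) addresses the question in Section I.5 of FMM. Consider single-column groups whose Gram matrix has all off-diagonal entries equal to $\psi\in[0,1)$. Then $\mu\ge(1-\psi)\min_{j\in\mathcal E}\widehat\gamma_j$, however many groups are active. By contrast, cyclic coordinate descent on quadratics with such Gram matrices can need order $J^2$ sweeps per digit of accuracy (Sun and Ye, 2021).

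## 4 Worst-Case Examples

### 4.1 Cycling under a Small Budget

Take three single-column groups in $\mathbb R^3$ with pairwise inner products $2/11$. Let $c=1$ and

$$\alpha_j=3,\qquad Z^\top y=\tfrac{518}{9}\mathbf 1,\qquad \gamma^{(0)}=\big(\tfrac{11}3,0,\tfrac{77}9\big),\qquad Z^\top r^{(-1)}=(14,0,7)^\top .$$

The CG residual $s=y-K(\gamma^{(0)})r^{(-1)}$ satisfies $Z^\top s=\frac83(-7,14,-7)^\top$, and its Rayleigh quotient is $8/3$. One CG step therefore gives $Z^\top r^{(0)}=(7,14,0)^\top$. All weight goes to the second group, and $\gamma^{(1)}=(\frac{77}9,\frac{11}3,0)$. The state has been shifted cyclically, so the iteration has period three.

The next theorem, proved in supplementary Section D, extends this example to every budget, including the value $c=4$ used in FMM.

**Theorem 4.1** (Cycling). *There is an absolute constant $C$ with the following property. For every integer $c\ge1$ there are a problem (1), with $Z\in\mathbb R^{(2c+1)\times(2c+1)}$ invertible, and a starting pair such that*
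$$\chi\le C,\qquad\kappa\le Cc^2,$$
*the optimal weights are unique at every iteration, and $\{\gamma^{(t)}\}$ has least period three.*

Let $c^*(\bar\kappa,\bar\chi)$ be the least budget that guarantees convergence for all problems and starting pairs with $\kappa\le\bar\kappa$ and $\chi\le\bar\chi$. For $\bar\chi\ge C$, Theorems 3.1 and 4.1 give

$$\sqrt{\bar\kappa/C}\;<\;c^*(\bar\kappa,\bar\chi)\;\le\;\Big\lceil\tfrac12\sqrt{\bar\kappa}\,\ln(60\bar\chi)\Big\rceil .$$

For each such fixed $\bar\chi$, the required budget is thus of exact order $\sqrt{\bar\kappa}$.

### 4.2 Orthonormal Design

The bound in Corollary 3.1 is also optimal up to its constant. The argument is the usual sparsity obstruction for greedy methods (see Jaggi, 2013).

Fix $t\ge1$. Take $Z=I_{2t}$ with single-column groups, $\alpha_j=\epsilon<1$, and distinct responses $y_j\in(1,1+\epsilon)$. From the cold start, each iteration activates the largest remaining coordinate and gives it its optimal value $y_j/\epsilon-1$. The CG residual is supported on that coordinate, so every $c\ge1$ gives exact solves.

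After $t$ updates, $t$ coordinates are still zero, and each contributes $(y_j-\epsilon)^2$ to the gap. As $\epsilon\downarrow0$, we have $\Delta(\gamma^{(t)})\to t$ and $R^2+\|y\|^2\to4t^2+2t$. Hence, for small $\epsilon$,
$$\Delta(\gamma^{(t)})\ge\frac{R^2+\|y\|^2}{7t}.$$

## 5 Conclusions

We have shown that the group lasso MM algorithm converges linearly without a unique solution and without exact linear solves. For bounded initial error, a fixed number of CG steps of order $\sqrt\kappa$ is sufficient, and in the worst case it is necessary.

Two questions remain open. Our cycles begin at a warm start, and we do not know whether a small budget can prevent convergence from the cold start. We also do not know whether the factor $\ln\chi$ is needed when $\chi$ is large. Since the results concern the worst case, they are consistent with the good performance of $c=4$ in the experiments of FMM.

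## References

*A Fast MM Algorithm for Group Lasso* (FMM). Manuscript with supplementary materials.

Bramble, J. H., Pasciak, J. E., and Vassilev, A. T. (1997). Analysis of the inexact Uzawa algorithm for saddle point problems. *SIAM Journal on Numerical Analysis*, 34:1072–1092.

Fornasier, M., Peter, S., Rauhut, H., and Worm, S. (2016). Conjugate gradient acceleration of iteratively re-weighted least squares methods. *Computational Optimization and Applications*, 65:205–259.

Golub, G. H. and Van Loan, C. F. (2013). *Matrix Computations*. Johns Hopkins University Press.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265.

Jaggi, M. (2013). Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*.

Ji, K., Yang, J., and Liang, Y. (2021). Bilevel optimization: Convergence analysis and enhanced design. In *ICML*.

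Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. arXiv:1608.04636.

Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M. (2019). Efficient greedy coordinate descent for composite problems. In *AISTATS*. arXiv:1810.06999.

Poon, C. and Peyré, G. (2021). Smooth bilevel programming for sparse regularization. arXiv:2106.01429.

Ramesh, A. V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J. W., and She, J. (2023). Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169.

Simon, N. and Tibshirani, R. (2012). Standardization and the group lasso penalty. *Statistica Sinica*, 22:983–1001.

Song, C., Cui, S., Jiang, Y., and Xia, S.-T. (2017). Accelerated stochastic greedy coordinate descent by soft thresholding projection onto simplex. arXiv:1702.07842.

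Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520.

Tseng, P. (2010). Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Mathematical Programming*, 125:263–295.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B*, 68:49–67.

Zhou, H., Hu, L., Zhou, J., and Lange, K. (2019). MM algorithms for variance components models. *Journal of Computational and Graphical Statistics*, 28:350–361.

Zhou, Z. and So, A. M.-C. (2017). A unified approach to error bounds for structured convex optimization problems. *Mathematical Programming*, 165:689–728.

# Supplementary Materials

## A Proof of the Optimal Weight Formula

We use the conventions $0/0=0$ and $z^2/0=\infty$ for $z\ne0$.

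*Proof of Lemma 3.1.* (a) Step 3 says that $u_j=\max\{w_jv_j,-x_j\}$. Substitution in the two cases that define $d_j$ gives

$$d_j(w_j)=\gamma_jv_j^2+2v_ju_j-\frac{u_j^2}{w_j}=\gamma_jv_j^2+\max_{z_j\ge-x_j}\Big\{2v_jz_j-\frac{z_j^2}{w_j}\Big\}.$$

This calculation is valid for every $w_j\ge0$. The minimum of $\sum_jz_j^2/w_j$ over probability vectors is $\|z\|_1^2$, so maximizing over $w$ gives (3). For optimal $w$ we have $D-A\le2v^\top u-\|u\|_1^2$, and hence $u$ attains the maximum in (3).

(b) Since $u_j$ lies between $0$ and $w_jv_j$, we have $v_ju_j\ge u_j^2/w_j$. Also $\alpha_j\delta_j=\gamma_jv_j+u_j$. The Cauchy–Schwarz inequality gives

$$d_j(w_j)\ge\gamma_jv_j^2+\frac{u_j^2}{w_j}\ge\frac{\alpha_j^2\delta_j^2}{\gamma_j+w_j}. \tag{A.1}$$

Summing over $j$ and applying Cauchy–Schwarz again proves (b).

(c) By (A.1), $\|u\|_1^2\le\sum_ju_j^2/w_j\le D$. If $\gamma_j^+>0$, then decreasing $u_j$ by a small $\epsilon>0$ is feasible in (3). Optimality of $u$ gives $-2v_j\epsilon\le(\|u\|_1+\epsilon)^2-\|u\|_1^2$. Letting $\epsilon\downarrow0$ yields $-v_j\le\|u\|_1\le\sqrt D$.

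(d) Put $N_j:=\delta_j^2\tau_j^2/(\gamma_j^++w_j)$. The numerator vanishes whenever the denominator does.

In the first case defining $d_j$, we have $\delta_j=(\gamma_j+w_j)v_j/\alpha_j$ and $N_j=(\gamma_j+w_j)v_j^2\tau_j/\alpha_j$. In the second case, $\delta_j=-\gamma_j$ and $N_j=\gamma_j^2\tau_j^2/w_j$. In both cases $\delta_j(\tau_j^2-\alpha_j^2)=d_j(w_j)+N_j$, so $N=\sum_jN_j$.

Step 3 gives $\gamma_j^++w_j\ge(\gamma_j+w_j)\tau_j/\alpha_j$. With (A.1), this implies $N_j\le(\tau_j/\alpha_j)d_j(w_j)$, which proves the upper bound on $N$.

Finally, $\sum_jw_jP_j\preceq I$. Thus, for every $z\in\mathbb R^n$,

$$z^\top\sum_j\delta_jP_jr\le\sqrt N\Big(\sum_j(\gamma_j^++w_j)\|Z_j^\top z\|^2\Big)^{1/2}\le\sqrt N\,\|z\|_{K(\gamma^+)}.$$

The lower bound on $N$ follows by duality of norms. □

## B Proof of Quadratic Growth

We use the theorem of Hoffman (1952) in the following form. If $\mathcal C$ is a polyhedron and $S=\{\theta\in\mathcal C:Z\theta=b\}$ is nonempty, then there is a constant $L_0$ such that $\operatorname{dist}(\theta,S)\le L_0\|Z\theta-b\|$ for all $\theta\in\mathcal C$.

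*Proof of Lemma 3.2.* For $j\in\mathcal E$, let $a_j:=Z_j^\top\widehat r/\alpha_j$, a unit vector. Let $\mathcal C$ be the polyhedral cone defined by $\theta_j\in\mathbb R_+a_j$ for $j\in\mathcal E$ and $\theta_j=0$ otherwise. By (4), $\Theta=\{\theta\in\mathcal C:Z\theta=y-\widehat r\}$.

Suppose that $\epsilon:=F(\theta)-F^*\le E$. Such points $\theta$ form a bounded set, and the implied constants below depend only on the data and $E$. For $j\notin\mathcal E$, (4) gives $\|\theta_j\|=O(\epsilon)$. For $j\in\mathcal E$, it gives

$$\big\|\theta_j-\|\theta_j\|a_j\big\|^2=2\|\theta_j\|\big(\|\theta_j\|-a_j^\top\theta_j\big)=O(\epsilon).$$

Thus $\theta$ is within $O(\sqrt\epsilon)$ of a point $\widetilde\theta\in\mathcal C$. By (4) again, $\|Z\widetilde\theta-(y-\widehat r)\|=O(\sqrt\epsilon)$. Hoffman's theorem places $\widetilde\theta$, and hence $\theta$, within $O(\sqrt\epsilon)$ of $\Theta$. □

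## C Proof of Convergence

The proof uses two lemmas about a single update. Fix $(\gamma,r)$, keep the notation of Section 3.1, and abbreviate $\Delta=\Delta(\gamma)$ and $e=e(\gamma,r)$. Let $\tau^\circ$, $x^\circ$ and $A^\circ$ be the values of $\tau$, $x$ and $A$ when $r$ is replaced by $r(\gamma)$. Equation (2) gives

$$\Delta=F(\theta(\gamma))-F^*+A^\circ . \tag{C.1}$$

The definition of $e$ gives

$$\|r-r(\gamma)\|^2+\sum_j\gamma_j(\tau_j-\tau_j^\circ)^2\le e^2 . \tag{C.2}$$

By (4) and (C.1), $\|r(\gamma)-\widehat r\|^2\le\Delta$ and $A^\circ\le\Delta$. The triangle inequality therefore yields

$$\|r-\widehat r\|^2\le2(\Delta+e^2),\qquad A\le2(\Delta+e^2),\qquad A^\circ\le2(A+e^2). \tag{C.3}$$

Completing the square shows that, for every $\gamma'\in\mathbb R_+^J$,

$$g(\gamma')=2y^\top r-\|r\|^2+\sum_j\gamma_j'(\alpha_j^2-\tau_j^2)+e(\gamma',r)^2. \tag{C.4}$$

An update changes the norm in which the inner error is measured. The first lemma controls this change in terms of $\chi$ alone, which avoids a factor $\ln\kappa$ in the budget.

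**Lemma C.1** (Perturbed Descent). *Let $\rho:=\sqrt{3\chi}$. If $\Delta+e^2\le E$, then*
$$\Delta(\gamma^+)\le\Delta-\tfrac34D+5\rho^3e^2,\qquad e(\gamma^+,r)^2\le2\rho\,(D+\rho e^2).$$

*Proof.* By (C.3) and Cauchy–Schwarz, $\tau_j/\alpha_j\le1+\sqrt{2E}/\alpha_{\min}\le\rho$. Lemma 3.1(d) then gives $N\le\rho D$.

Next,
$$\gamma_j\le\gamma_j\Big(1+\frac{\tau_j^2}{\alpha_j^2}\Big)=\frac{2\gamma_j\tau_j}{\alpha_j}+\frac{\gamma_jv_j^2}{\alpha_j^2}\le2(\gamma_j^++w_j)+\frac{\gamma_jv_j^2}{\alpha_{\min}^2}.$$
Multiply by $P_j$ and sum. Since $P_j\preceq I$ and $A\le2E$,
$$K(\gamma)\preceq2K(\gamma^+)+\big(1+2E/\alpha_{\min}^2\big)I\preceq\rho^2K(\gamma^+).$$
Consequently $\|y-K(\gamma)r\|_{G(\gamma^+)}\le\rho e$. Because $y-K(\gamma^+)r=y-K(\gamma)r-\sum_j\delta_jP_jr$, Lemma 3.1(d) gives
$$e(\gamma^+,r)\le\rho e+\sqrt N .$$
Squaring proves the second assertion. For the first, subtract (C.4) at $\gamma$ from (C.4) at $\gamma^+$:

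$$\begin{aligned}\Delta(\gamma^+)-\Delta&=-(D+N)+e(\gamma^+,r)^2-e^2\\&\le-D+\rho^2e^2+2\rho^{3/2}e\sqrt D\\&\le-\tfrac34D+(\rho^2+4\rho^3)e^2 .\end{aligned}$$

Since $\rho\ge1$, the result follows. □

**Lemma C.2** (Available Progress). *If $\Delta\le E$, then*
$$\Delta\le2\sqrt{(R^2+g(\gamma))D}+e^2\qquad\text{and}\qquad\Delta\le4H(D+e^2).$$

*Proof.* Let $\bar\theta\in\Theta$ and $\bar x_j:=\|\bar\theta_j\|$. The inequality $\|y-Z\bar\theta\|^2\ge2r^\top(y-Z\bar\theta)-\|r\|^2$ implies $F^*\ge2y^\top r-\|r\|^2-2v^\top\bar x$. With (C.4), this gives

$$\Delta-e^2\le2v^\top\bar x+\sum_j\gamma_j(\alpha_j^2-\tau_j^2)=2v^\top(\bar x-x)+A. \tag{C.5}$$

For the first assertion, choose $\bar\theta$ with $\|\bar x\|_1=R$, and put $v_+:=[\max_jv_j]_+$. Taking $z\ge0$ supported on one coordinate in (3) gives $D\ge A+v_+^2$. Moreover, $\alpha_j^2-\tau_j^2\le-2\alpha_jv_j$ and $\sum_j\alpha_j^2\gamma_j\le g(\gamma)$. Two applications of Cauchy–Schwarz in (C.5) now give
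$$\Delta-e^2\le2Rv_++2\sqrt{g(\gamma)A}\le2\sqrt{(R^2+g(\gamma))D}.$$

For the second assertion, choose $\bar\theta$ nearest to $\theta(\gamma)$ in $\|\cdot\|_{2,1}$. Since $x_j^\circ=\|\theta_j(\gamma)\|$, Lemma 3.2 and (C.1) give $\|\bar x-x^\circ\|_1^2\le H\Delta$.

Let $z_j$ be the projection of $\bar x_j-x_j^\circ$ onto $[-x_j,\infty)$. This interval contains both $0$ and $\bar x_j-x_j$, so
$$\|z\|_1^2\le H\Delta,\qquad|\bar x_j-x_j-z_j|\le\gamma_j|\tau_j-\tau_j^\circ| .$$
By (C.5) and (C.2),
$$\Delta\le2v^\top z+2e\sqrt A+A+e^2\le2v^\top z+2A+2e^2.$$
The vector $z/(2H)$ is feasible in (3). Therefore
$$D\ge A+\frac{\Delta-2A-2e^2}{2H}-\frac{\Delta}{4H}\ge\frac\Delta{4H}-e^2. \qquad\square$$

*Proof of Theorem 3.1.* A subscript $t$ denotes evaluation at $(\gamma^{(t)},r^{(t)})$. Define
$$\omega:=12\rho^3,\qquad V_t:=\Delta_t+\omega e_t^2,\qquad W_t:=D_t+\omega e_t^2 .$$

For a positive definite system with condition number at most $\kappa$, taking $c$ CG steps multiplies the energy norm of the error by at most
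$$2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^c\le2\exp(-2c/\sqrt\kappa);$$
see Golub and Van Loan (2013, Section 11.3). Under Assumption 3.1 the error is therefore multiplied by at most $1/(30\chi)=1/(10\rho^2)$. Thus

$$\Delta_t\le E\quad\Longrightarrow\quad\omega e_t^2\le\frac{1}{8\rho}\,e(\gamma^{(t)},r^{(t-1)})^2 . \tag{C.6}$$

In particular, $V_0\le E$.

Suppose that $V_t\le E$. Lemma C.1 gives $\Delta_{t+1}\le V_t\le E$, so (C.6) applies at $t+1$. Together with the second assertion of Lemma C.1, it yields $\omega e_{t+1}^2\le\frac14(D_t+\rho e_t^2)$. Adding the first assertion of that lemma gives

$$V_{t+1}\le\Delta_t-\tfrac12D_t+6\rho^3e_t^2=V_t-\tfrac12W_t . \tag{C.7}$$

By induction, $V_t\le E$ and (C.7) hold for all $t$. It also follows that $D_t\le2V_t$.

*Part (a).* The second bound of Lemma C.2 gives
$$W_t\ge\frac{\Delta_t}{4H}+(\omega-1)e_t^2\ge\frac{V_t}{4H}.$$
Hence $V_{t+1}\le qV_t$, and $V_t\le Eq^t$.

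The first bound of Lemma C.2 gives $V_t\le2\sqrt{(R^2+g(\gamma^{(t)}))D_t}+2\omega e_t^2$. Put $C_0:=R^2+F^*+E$. By Cauchy–Schwarz,
$$V_t^2\le4\big(R^2+g(\gamma^{(t)})+\omega e_t^2\big)W_t\le4C_0W_t .$$
As long as $V_{t+1}>0$, (C.7) therefore implies $1/V_{t+1}\ge1/V_t+1/(8C_0)$. We conclude that $\Delta_t\le V_t\le\varepsilon_t$.

*Part (b).* Lemma 3.1(b), (5) and $D_t\le2Eq^t$ give $\|\gamma^{(t+1)}-\gamma^{(t)}\|_1=O(q^{t/2})$. Summing the tail shows that $\gamma^{(t)}$ converges at this rate to some $\widehat\gamma$, which minimizes $g$ by (a). By (C.3), $r^{(t)}\to\widehat r=r(\widehat\gamma)$ at the same rate. Hence $\theta^{(t)}\to\widehat\theta:=\theta(\widehat\gamma)$ at that rate, and $\widehat\theta\in\Theta$ by (C.1).

*Part (c).* If $\gamma_j^{(t+1)}>0$, then Lemma 3.1(c) and (C.3) give
$$0\le\alpha_j-\widehat\tau_j\le\sqrt{D_t}+\|r^{(t)}-\widehat r\|\le2\sqrt{2V_t}\le\sqrt{8\varepsilon_t}.$$

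*Part (d).* Let $m:=\lambda_{\min}(Z_{\mathcal E}^\top Z_{\mathcal E})$, and fix $\mu'\in(0,\mu)$. By (b) and (c), for all large $t$ the vectors $\gamma=\gamma^{(t)}$ and $\gamma^+=\gamma^{(t+1)}$ vanish outside $\mathcal E$ and have entries at least $\mu'/m$ on $\mathcal E$. For such $t$ we may also assume that $\tau_j^\circ>0$ on $\mathcal E$.

Restrict $F$ to coefficient vectors supported on $\mathcal E$. This subspace contains $\widehat\theta$, and $F-m\|\cdot\|^2$ is convex on it. The restriction is differentiable at $\theta(\gamma)$, with block gradients of norm $2|\tau_j^\circ-\alpha_j|$. Strong convexity gives
$$F(\theta(\gamma))-F^*\le\frac1m\sum_{j\in\mathcal E}(\tau_j^\circ-\alpha_j)^2\le\frac{A^\circ}{\mu'} .$$
Combining this with (C.1), (C.3) and $A\le D$, we obtain

$$F(\theta(\gamma))-F^*\le\frac{\Delta_t}{1+\mu'},\qquad\Delta_t\le2\Big(1+\frac1{\mu'}\Big)(D_t+e_t^2). \tag{C.8}$$

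Since $\omega\ge2$, the second inequality implies $V_t\le2(1+1/\mu')W_t$. Substituting in (C.7) and letting $\mu'\uparrow\mu$ proves the first rate.

Now suppose that the solves are exact, and write $r=r^{(t)}$. Define $\theta'_j:=(x_j+u_j)Z_j^\top r/\tau_j$ for $j\in\mathcal E$, and $\theta'_j:=0$ otherwise. Then $\|\theta'_j\|=\alpha_j\gamma_j^+$ and $\|Z(\theta'-\theta(\gamma))\|\le\|u\|_1$. Expanding $F$ and using Lemma 3.1(a) gives
$$F(\theta')\le F(\theta(\gamma))-2v^\top u+\|u\|_1^2\le F(\theta(\gamma)).$$

Let $\vartheta:=\mu'/(1+\mu')$. In (2) for $\gamma^+$, use the test point $(1-\vartheta)\theta'+\vartheta\widehat\theta$. By strong convexity,
$$\Delta_{t+1}\le(1-\vartheta)(F(\theta')-F^*)+m\Big(\frac{\vartheta^2}{\mu'}-\vartheta(1-\vartheta)\Big)\|\theta'-\widehat\theta\|^2 .$$
The last coefficient is zero. With (C.8), this gives $\Delta_{t+1}\le(1+\mu')^{-2}\Delta_t$. Letting $\mu'\uparrow\mu$ completes the proof. □

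## D Proof of Cycling

We use the Galerkin characterization of CG (Golub and Van Loan, 2013, Section 11.3). If $s=y-Kr$, then $c$ steps from $r$ return the unique point of $r+\mathcal K$ whose residual is orthogonal to $\mathcal K:=\{\phi(K)s:\deg\phi\le c-1\}$.

The construction adds $c-1$ groups to a perturbation of the example in Section 4.1. They are tuned so that $c$ CG steps act on the original three groups almost as one step does.

*Proof of Theorem 4.1.*

**Step 1: a family of three-group problems.** Let $\xi=(b_1,b_2,Y,\sigma)$ range over a small closed ball $\mathcal B$ centered at $\xi_0=(3,7,\frac{112}3,\frac83)$. Define
$$\alpha:=\frac{7b_1}{b_2},\qquad\gamma':=\frac{14}\alpha-1,\qquad\gamma'':=\frac{7\gamma'}\alpha,\qquad\beta:=\frac{b_1}{\gamma'} .$$
Then $\beta\gamma'=b_1$ and $\beta\gamma''=b_2$. At $\xi_0$ we have $\alpha=3$ and $\beta=9/11$. Choose $\mathcal B$, independently of $c$, so that $2<\alpha<4$, $0<\beta<1$ and $\sigma>0$ throughout.

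Let $Z_0:=(\beta I_3+(1-\beta)\mathbf 1\mathbf 1^\top)^{1/2}$. Its columns are unit vectors, and it commutes with the shift $\Pi(z_1,z_2,z_3)=(z_3,z_1,z_2)$. Put

$$\gamma_0:=(\gamma',0,\gamma''),\qquad r_0:=Z_0^{-1}(14,0,7)^\top,\qquad y_0:=\big(Y+(1-\beta)(14\gamma'+7\gamma'')\big)Z_0^{-1}\mathbf 1,$$

$$K_0:=I+Z_0\operatorname{diag}(\gamma_0)Z_0,\qquad d:=\Pi r_0-r_0,\qquad s_0:=y_0-K_0r_0,\qquad s_1:=s_0-K_0d .$$

Direct calculation gives
$$Z_0d=(-7,14,-7)^\top,\qquad Z_0s_0=Y\mathbf 1-\big(14(1+b_1),\,0,\,7(1+b_2)\big)^\top .$$
Also $d^\top y_0=0$ and $d^\top K_0\Pi r_0=147/\beta-49\gamma'$. Since $s_1=y_0-K_0\Pi r_0$, the map $\Phi(\xi):=\big(Z_0(s_0-\sigma d),\ \beta\,d^\top s_1\big)$ equals

$$\Phi(\xi)=\big(Y-14(1+b_1)+7\sigma,\ \ Y-14\sigma,\ \ Y-7(1+b_2)+7\sigma,\ \ 49(b_1-3)\big).$$

This map is affine, and its only zero is $\xi_0$. Thus $\Phi(\xi)=T(\xi-\xi_0)$ for an invertible matrix $T$.

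At $\xi_0$ we have $s_0=\sigma d$ and $s_0^\top s_1=0$. Moreover $s_1\neq0$, because $Z_0s_1+(28,14,0)^\top$ is a multiple of $\mathbf 1$. Consequently,

$$s_1^\top K_0s_0=\sigma s_1^\top(s_0-s_1)=-\sigma\|s_1\|^2<0\qquad\text{at }\xi_0. \tag{D.1}$$

**Step 2: a polynomial of degree $c$.** Let $k:=c-1$ and $\Lambda_i:=Mi^2$ for $0\le i\le k$, where $M$ is a large constant. All implied constants below are independent of $c$, $i$, $M$ and $\xi\in\mathcal B$.

Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for the nodes $\Lambda_0,\dots,\Lambda_k$. Then $\ell_0(x)=\prod_{l=1}^k(1-x/\Lambda_l)$. For $i\ge1$, let $\pi_i(x)$ be the same product with the factor $l=i$ omitted. The identity
$$\prod_{1\le l\le k,\ l\ne i}\Big(1-\frac{i^2}{l^2}\Big)=(-1)^{i-1}\frac{(k-i)!\,(k+i)!}{2\,(k!)^2}$$
and the inequality $(k-i)!\,(k+i)!\ge(k!)^2$ show that
$$\ell_i(x)=(-1)^{i-1}\zeta_i\,x\,\pi_i(x),\qquad 0<\zeta_i\le2/\Lambda_i .$$

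Define polynomials $Q$ and $\varphi$ by
$$Q(x):=(1-x/\sigma)\ell_0(x)+\sum_{i=1}^k(-1)^{i-1}\ell_i(x)=1-x\varphi(x).$$
Then $\deg\varphi\le c-1$, and $Q(\Lambda_i)=(-1)^{i-1}$ for $i\ge1$. Since $\sum_{i\ge1}\Lambda_i^{-1}\le2/M$, on any fixed bounded interval we have

$$\ell_0=1+O(1/M),\qquad\pi_i=1+O(1/M),\qquad\varphi=\frac{\ell_0}\sigma+\frac{1-\ell_0}{x}-\sum_{i=1}^k\zeta_i\pi_i=\frac1\sigma+O(1/M). \tag{D.2}$$

**Step 3: adjusting the parameters.** The spectrum of $K_0$ is bounded uniformly on $\mathcal B$. By (D.2), for large $M$ the map
$$\Phi_M(\xi):=\Big(Z_0\big(s_0-\varphi(K_0)^{-1}d\big),\ \ \frac\beta\sigma\,s_1^\top\ell_0(K_0)\varphi(K_0)^{-1}d\Big)$$
is continuous on $\mathcal B$ and equals $\Phi(\xi)+O(1/M)$. Hence $\xi-T^{-1}\Phi_M(\xi)=\xi_0+O(1/M)$ defines a continuous map of $\mathcal B$ into itself.

Brouwer's fixed-point theorem provides a zero $\xi=\xi_0+O(1/M)$ of $\Phi_M$, which we now fix. At this zero,

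$$\varphi(K_0)s_0=d,\qquad Q(K_0)s_0=s_1,\qquad s_1^\top\ell_0(K_0)s_0=0. \tag{D.3}$$

By (D.1) and (D.2), for large $M$ the numbers $-s_1^\top K_0\pi_i(K_0)s_0$ lie between two positive absolute constants. We may therefore define $\nu_i>0$, for $1\le i\le k$, by
$$(\Lambda_i\nu_i)^2:=-\zeta_i\,s_1^\top K_0\pi_i(K_0)s_0 .$$
Then $\nu_i^2=O(\Lambda_i^{-3})$, and

$$s_1^\top\ell_i(K_0)s_0+Q(\Lambda_i)(\Lambda_i\nu_i)^2=0. \tag{D.4}$$

Let $h_i:=(2\alpha^2-\nu_i^2)^{1/2}$. Fix $M\ge2$, independently of $c$, large enough for all the preceding statements and for $\nu_i\le\alpha$. In particular, $h_i\ge\alpha$.

**Step 4: the full problem.** Take $Z:=\operatorname{blkdiag}(Z_0,I_2,\dots,I_2)$. There are three single-column groups followed by $k$ two-column groups, so $n=2c+1$. Set $\lambda:=\alpha/n$, which gives the added groups the penalty level $\bar\alpha:=\sqrt2\,\alpha$.

On the first three coordinates, let $y$, $r^{(-1)}$ and $\gamma^{(0)}$ equal $y_0$, $r_0$ and $\gamma_0$. On the $i$-th added group, let them equal
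$$(\Lambda_ih_i,\,0),\qquad(h_i,\,\nu_i),\qquad\Lambda_i-1,$$
respectively. Then $K:=K(\gamma^{(0)})$ has diagonal blocks $K_0$ and $\Lambda_iI_2$. The residual $s:=y-Kr^{(-1)}$ has blocks $s_0$ and $(0,-\Lambda_i\nu_i)$.

Equations (D.3) and (D.4) say that $Q(K)s$ is orthogonal to $\ell_i(K)s$ for $0\le i\le k$. These vectors span $\mathcal K$, and $Q(K)s$ is the residual at $r^{(-1)}+\varphi(K)s$. The Galerkin characterization therefore gives
$$r^{(0)}=r^{(-1)}+\varphi(K)s=Ur^{(-1)},$$
where $U$ is block diagonal with blocks $\Pi$ and $\operatorname{diag}(1,(-1)^{i-1})$.

At $r^{(0)}$, the first three groups have $\tau=(7,14,0)$, and every added group has $v_j=0$. Since $2<\alpha<4$, we have $v_2>|v_j|$ for all $j\ne2$. The formula in Section A shows that $d_j(w_j)\le(\gamma_j+w_j)v_j^2$, with equality if $w_j=0$ or $v_j\ge0$. The unique optimal weight vector thus puts all its mass on group 2.

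The update leaves the added groups unchanged and sends $\gamma_0$ to
$$\big(7\gamma'/\alpha,\ 14/\alpha-1,\ 0\big)=(\gamma'',\gamma',0)=\Pi\gamma_0 .$$

The orthogonal matrix $U$ fixes $y$. Conjugation by $U$ permutes $P_1,P_2,P_3$ cyclically and fixes the other projections. The iteration commutes with this symmetry, so the first three entries of $\gamma^{(t)}$ are $\Pi^t\gamma_0$ for every $t$, while the others stay constant. Exactly one entry of $\gamma_0$ is zero, so the least period is three.

**Step 5: bounding $\chi$ and $\kappa$.** Both $\Delta$ and $e^2$ are sums of nonnegative contributions from the diagonal blocks. The three-group block contributes $O(1)$ to $E$, because $\mathcal B$ is compact.

Consider the $i$-th added group, and let $x\ge1$ be one plus its auxiliary variable. Its contribution to $g$ is $\Lambda_i^2h_i^2/x+\bar\alpha^2(x-1)$. Since $\Lambda_ih_i/\bar\alpha\ge1$, its contribution to $\Delta$ is

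$$(\Lambda_ih_i-\bar\alpha x)^2/x . \tag{D.5}$$

At the start $x=\Lambda_i$, so (D.5) equals $\Lambda_i(\bar\alpha-h_i)^2\le\Lambda_i\nu_i^2$. The contribution of this group to the initial $e^2$ is $\Lambda_i\nu_i^2$. Since $\sum_i\Lambda_i\nu_i^2=O(1)$, we obtain $E=O(1)$ and $\chi=O(1)$.

Now suppose that $\Delta(\gamma)\le E$. As in (5), the first block of $K(\gamma)$ has norm at most $1+(\|y_0\|^2+E)/\alpha^2=O(1)$. For an added group, $h_i\le\bar\alpha$ shows that (D.5) is at least $\bar\alpha^2x/4$ whenever $x\ge2\Lambda_i$. Hence $x\le\max\{2\Lambda_i,4E/\bar\alpha^2\}$. It follows that $\kappa\le2Mc^2+O(1)$, and $M$ is an absolute constant. □
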